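# Coverage of Bayesian Set Forecasts in a Panel Tobit Model under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of units in a short censored panel whose future outcomes fall into their Bayesian set forecasts. Liu, Moon, and Schorfheide showed that this fraction converges to the credible level if a finite-dimensional posterior concentrates around a unique mode and two Lipschitz conditions hold. We show that, with three periods and a design condition on the regressors, it converges almost surely under every hierarchical prior. Two periods are not enough. With bounded regressors, slopes, and log variances, we prove a finite-sample bound for every joint prior on the unit-specific coefficients, exchangeable or not. Under a $p$th moment restriction the worst-case coverage error is of exact order $(\ln N)^{-p/2}$.

JEL CLASSIFICATION: C11, C14, C23, C24, C53

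KEY WORDS: Bayesian inference, censoring, coverage frequency, panel data, set forecasts.

## 1 Introduction

This paper asks when Bayesian set forecasts for many short censored time series cover the share of outcomes that they promise. A forecaster who reports 90% sets for $N$ banks expects 90% of them to cover. The realized share can nevertheless be far from 90%, even for large $N$. The forecasts depend on common unknowns, and an error about these unknowns moves many forecast errors in the same direction.

Liu, Moon, and Schorfheide (2023), henceforth LMS, address this question in a dynamic panel Tobit model. Their Theorem 2.1 states that the coverage frequency converges in probability to the credible level under the joint distribution implied by the prior. It assumes that the posterior of a finite-dimensional parameter concentrates around a unique mode, and that the probabilities of the forecast sets are locally Lipschitz in this parameter, with constants that are bounded on average. LMS verify these conditions in an uncensored Gaussian example. They do not verify them for their mixture priors, under which the likelihood is invariant to relabeling the components. The theorem gives no rate.

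We make three contributions. First, we remove the concentration and Lipschitz assumptions. If $T\ge3$ and the regressors satisfy a design condition, the coverage frequency converges almost surely under every hierarchical prior, parametric or not. No moment, support, or stationarity restriction is needed. The result fails for $T\le2$.

Second, we remove the hierarchical structure and obtain a finite-sample bound. The prior may be any joint distribution of the $N$ vectors of unit-specific coefficients. If the regressors, slopes, and log variances are bounded, the expected coverage error is at most a constant times the sum of two terms. One is a negative power of $N$. The other is the expected share of units whose intercept or initial condition exceeds a multiple of $\sqrt{\ln N}$. The constants do not depend on the prior or on the forecast sets.

Third, we show that the second term is necessary, even for the highest posterior density (HPD) sets proposed by LMS. This determines the worst-case rate under moment restrictions.

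Several literatures bear on these results. The link between credible levels and average coverage goes back to Wahba (1983) and Nychka (1988). Armstrong, Kolesár, and Plagborg-Møller (2022) construct intervals for Normal means that are valid over moment classes of priors. For Normal means with i.i.d. effects, Xie (2026) obtains logarithmic coverage errors for nonparametric intervals, and Kim and Sen (2026) obtain polynomial errors for common-threshold sets under Gaussian mixture priors. These are frequentist guarantees for particular procedures with uncensored data. Ours, like that of LMS, hold under the forecaster's prior, and neither kind of result implies the other. Liu (2023) proves consistency of density forecasts in linear panels under conditions on the prior.

Our first result combines the martingale argument of Doob (1949) with an identification lemma. The lemma uses a symmetry between adjacent shocks, as do Honoré (1993) and Hu (2002). The finite-sample bound borrows the idea of revealing a few unit-specific parameters from the pinning arguments of Montanari (2008) and Coja-Oghlan et al. (2018); see also Barbier and Panchenko (2022). Those arguments describe a posterior that has received extra information. We must also show that this information hardly changes the forecasts.

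Section 2 specifies the model and treats hierarchical priors. Section 3 presents the finite-sample bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model Specification and Coverage of Set Forecasts

We use the model of LMS:
$$
y_{it}=\max\{y_{it}^*,0\},\qquad y_{it}^*=\lambda_i+\rho y_{it-1}^*+\beta'x_{it-1}+\sigma_iu_{it},\qquad t=1,\dots,T+h. \tag{1}
$$
The shocks $u_{it}$ are i.i.d. $N(0,1)$ and independent of the parameters and of all variables dated before $t$. Let $\theta=(\rho,\beta')'$ and $\eta_i=(\lambda_i,y_{i0}^*,\sigma_i)$, with $\sigma_i>0$. The number $n_x$ of regressors may be zero.

The forecaster observes $D=(D_1,\dots,D_N)$, where $D_i=(y_{i,0:T},x_{i,-1:T})$, and predicts $Z_i=y_{iT+h}$. If $h>1$, the path $x_{i,T:T+h-1}$ is known at the forecast origin and is treated as part of $x_{iT}$. We write $Y_i=y_{i,1:T}$. Throughout, $\mathbb P$ and $\mathbb E$ refer to the joint distribution of parameters and outcomes implied by the prior $\Pi$.

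### 2.1 Evaluating Set Forecasts

A set forecast is any collection of sets $\mathcal C_i(D)$ for which $\mathbb I\{z\in\mathcal C_i(D)\}$ is jointly measurable. The coverage frequency and the coverage error are
$$
I_N=\frac1N\sum_{i=1}^N\mathbb I\{Z_i\in\mathcal C_i\},\qquad \Delta_N=I_N-\mathbb E[I_N\mid D].
$$
The term $\mathbb E[I_N\mid D]$ is the average credible level. LMS assume that it equals $1-\alpha$, in which case $\Delta_N=I_N-(1-\alpha)$.

Our positive results hold for all set forecasts. Our negative results hold for the HPD sets that target average coverage,
$$
\mathcal C_i=\{0\}\cup\{z>0:\bar p_i(z)\ge\kappa\}. \tag{2}
$$
Here $\bar p_i$ is the posterior predictive density on $(0,\infty)$, and $\kappa\le\infty$ is the largest threshold that gives an average level of at least $1-\alpha$. In our examples $\bar p_i$ is analytic and nonconstant. The level is then exactly $1-\alpha$ whenever the average predictive probability of zero is below $1-\alpha$.

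### 2.2 Hierarchical Priors

**Theorem 2.1.** *Let $T\ge3$ and assume:*

*(i) A parameter $\vartheta$ is drawn from a proper prior on a standard Borel space. Given $\vartheta$, the units are i.i.d. The parameter determines $\theta$, the distribution of $(x_{i,-1},\eta_i)$, and the law of motion of the regressors.*

*(ii) For $0\le t\le T$, the distribution of $x_{it}$ given $(\vartheta,\eta_i,y^*_{i,0:t},x_{i,-1:t-1})$ depends only on $(\vartheta,y_{i,0:t},x_{i,-1:t-1})$. Its null sets do not depend on $y_{i,0:t}$.*

*(iii) For almost every $\vartheta$, no vector $e\ne0$ satisfies $e'(x_{it}-x_{it-1})=0$ almost surely for all $2\le t\le T-1$.*

*Then $\Delta_N\to0$ almost surely for every sequence of set forecasts.*

Appendix A contains the proof. Assumption (i) covers the finite mixture priors of LMS, untruncated Dirichlet process mixtures, and arbitrary dependence among the components of $\eta_i$. Assumptions (ii) and (iii) concern only the regressors and are empty if there are none. Assumption (ii) allows feedback from outcomes to regressors. Some condition like (iii) is needed, because the data say nothing about the coefficient of a regressor that is zero before period $T$. By Fubini's theorem, the convergence also holds under repeated sampling at $\Pi$-almost every fixed $\vartheta$.

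**Regional Regressors.** In the application of LMS, the regressors are shared within regions and may respond to the outcomes of all units. Suppose that units are assigned i.i.d., with positive probabilities, to $S$ regions, where $S(T-2)\ge n_x$ and the label is recorded in $x_{i,-1}$. Suppose also that the regional regressors $X_t$, $t\ge0$, are tight and have conditional densities that depend only on the observed past and are bounded uniformly in $N$. Then $\Delta_N\to0$ in probability.

To see this, apply Theorem 2.1 to the model in which the $X_t$ are independent standard Normal vectors included in $\vartheta$. Once every region is represented in the sample, the likelihood ratio between the two models is a function of $D$, so $\Delta_N$ is the same in both. This ratio is bounded uniformly in $N$ whenever $X_{0:T}$ lies in a given compact set, and tightness gives the claim.

**Shorter Panels.** Particular priors may need fewer than three periods, but a theorem for all priors cannot.

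**Proposition 2.2.** *Let $T\in\{1,2\}$, $h\ge1$, and $\alpha\in(0,1)$. In the model without regressors there is a two-point prior satisfying (i) with the following property. Almost surely, the sets (2) have average level $1-\alpha$ for all large $N$, but $\liminf_NI_N>1-\alpha$ with probability at least $(1-\alpha)/2$.*

## 3 Joint Priors and Finite-Sample Bounds

We now let $\Pi$ be an arbitrary distribution of $\zeta=(\theta,\eta_1,\dots,\eta_N)$. It may change with $N$ and may contain spatial, network, or factor dependence. The regressors are nonrandom. Equivalently, they are strictly exogenous, we condition on them, and $\Pi$ may depend on them. Define
$$
\tau(r)=\frac1N\sum_{i=1}^N\Pi\{|\lambda_i|+|y_{i0}^*|>r\}.
$$

### 3.1 A Bound for Every Prior

**Theorem 3.1.** *Let $T\ge3$ and assume that, for some $B\ge1$:*

*(i) $|x_{it}|\le B$ for all $i,t$, and $N^{-1}\sum_i(x_{i2}-x_{i1})(x_{i2}-x_{i1})'$ has no eigenvalue below $1/B$.*

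*(ii) With prior probability one, $|\theta|\le B$ and $1/B\le\sigma_i\le B$ for all $i$.*

*There are positive constants $C,c,\gamma$, depending only on $(T,h,n_x,B)$, such that for every $N\ge2$, every such prior, and every set forecast,*
$$
\mathbb E|\Delta_N|\le C\Big\{N^{-\gamma}+\tau\big(c\sqrt{\ln N}\big)\Big\}. \tag{3}
$$

The error therefore vanishes along any sequence of priors under which the intercept and initial condition of a randomly chosen unit are tight. The rate is polynomial if their tails are uniformly sub-Gaussian. Unit roots and explosive roots are allowed. Since some sets may be empty, (3) also controls coverage within any subgroup that is selected from the data and contains a fixed share of the units.

Such a prior need not involve any population distribution that could be learned, so the proof in Appendix B does not rest on learning one. We reveal the rounded parameters of about $N^{1/4}$ units. Like a small survey, this nearly determines $I_N$. We then show that changing the history of a typical unit hardly changes the posterior of the revealed values. Analytic continuation extends this statement from the unit's history to its future. Hence the revealed values hardly change the forecasts, and $I_N$ was nearly determined by $D$ alone.

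### 3.2 Censoring and the Worst-Case Rate

A unit that lies a large multiple of $\sqrt{\ln N}$ below zero reports only zeros, although it may be about to cross the censoring point. This makes the second term in (3) unavoidable.

**Theorem 3.2.** *Fix $T$, $h$, and $\alpha$. There are positive constants $L,A,\omega_0,N_0$ such that, for $N\ge N_0$ and $1/N\le\omega\le\omega_0$, some two-point hierarchical prior with $\rho=1/2$, $\beta=0$, and $\sigma_i=1$ has the following properties:*

*(i) $\tau(L)\le\omega$ and $\tau(A\sqrt{\ln N})=0$.*

*(ii) The sets (2) have average level $1-\alpha$ with probability at least $1-2N^{-2}$, and $\mathbb E|\Delta_N|\ge\omega/4$.*

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $p>0$ and $M\ge L^p+1$. Let $\mathcal P_N$ contain the priors with $N^{-1}\sum_i\mathbb E(|\lambda_i|+|y_{i0}^*|)^p\le M$. Then*
$$
\sup_{\Pi\in\mathcal P_N}\mathbb E|\Delta_N|\asymp(\ln N)^{-p/2},
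$$
*both for the sets (2) and for the least favorable set forecasts.*

Both results are proved in Appendix C. The lower bound uses conditionally i.i.d. units, so arbitrary dependence across units does not worsen the rate.

## 4 Conclusion

With three periods, the coverage property established by LMS holds in the panel Tobit model without conditions on the posterior. It extends to priors that are not exchangeable, and its worst-case rate is governed by the share of units that can remain hidden below the censoring point. We have not optimized the exponent $\gamma$. The finite-sample bound requires bounded log variances and exogenous regressors, so the lognormal variance prior of LMS is covered by Theorem 2.1 only. As in LMS, the guarantees do not extend to data generated outside the Bayesian model.

# Appendix

We write $\|\cdot\|$ for the total variation norm of a signed measure. Let $\mu=\lambda+\rho y_0^*$, $\chi=(\mu,\lambda,\sigma)$, and $b_t=\beta'x_{t-1}$. Define
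$$
w_1=y_1-b_1,\qquad w_t=y_t-\rho y_{t-1}-b_t\quad(t\ge2).
$$
The density of $y^*_{1:n}$ given $(\theta,\chi)$ at a fixed regressor path is
$$
k_n(y;\rho,b,\chi)=(2\pi\sigma^2)^{-n/2}\exp\Big\{-\frac{(w_1-\mu)^2+\sum_{t=2}^n(w_t-\lambda)^2}{2\sigma^2}\Big\}.
$$
For a finite signed measure $H$, let $f_n(y;\rho,b,H)=\int k_n\,H(d\chi)$. A tilde marks objects computed from a second parameter value.

## A Proofs for Section 2

### A.1 Identification

**Lemma A.1.** *Let $T\ge3$ and let $G,\tilde G$ be probability measures. Suppose that $f_T(\cdot;\rho,b,G)=f_T(\cdot;\tilde\rho,\tilde b,\tilde G)$ almost everywhere on $(0,\infty)^T$. Then $\rho=\tilde\rho$, and $b_t-\tilde b_t$ is constant over $2\le t\le T$. If $b=\tilde b$, then $G=\tilde G$.*

**Step 1: Removing the Censoring.** Fix $w$ with $d=|w_3-w_2|/\sqrt2>0$. Its distance from every vector $(\mu,\lambda,\dots,\lambda)$ is at least $d$. After a complex perturbation of $w$ of norm at most $d/4$, the sum of squares in $k_T$ has real part at least $d^2/2$. The kernel is then bounded by $\sup_\sigma\sigma^{-T}e^{-d^2/(4\sigma^2)}<\infty$. Hence $f_T$ is real analytic off the hyperplane $\{w_3=w_2\}$.

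The two hyperplanes cut $\mathbb R^T$ into at most four open convex cells. Because
$$
w_3-w_2=y_3-(1+\rho)y_2+\rho y_1-(b_3-b_2),
$$
each cell is invariant under translation along $(1,\dots,1)$. Each cell therefore meets the positive orthant. The two densities agree on every cell, so they define the same distribution of $y\in\mathbb R^T$.

**Step 2: The Common Parameters.** Let $\delta=\tilde\rho-\rho$ and condition on $y_1$. Put $L(s)=\mathbb E[e^{-s\sigma^2}\mid y_1]$, which is strictly decreasing. Given $(\chi,y_1)$, the variables $w_2,w_3$ are i.i.d. $N(\lambda,\sigma^2)$. Thus
$$
\big|\mathbb E[e^{\mathrm i(s_2w_2+s_3w_3)}\mid y_1]\big|\le L\big((s_2^2+s_3^2)/2\big),
$$
with equality if $s_2+s_3=0$.

Up to a function of $y_1$, the difference $\tilde w_3-\tilde w_2$ equals $w_3-(1+\delta)w_2$. With $a_\pm=\{1+(1\pm\delta)^2\}/2$, we obtain $\tilde L(s)\le L(a_+s)$. Symmetrically, $L(s)\le\tilde L(a_-s)$. Hence $L(s)\le L(a_+a_-s)$ for $s>0$. Since $a_+a_-=1+\delta^4/4$, this forces $\delta=0$.

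For $2\le t<T$, the variables $w_{t+1}-w_t$ and $\tilde w_{t+1}-\tilde w_t$ now differ by a constant, and both are symmetric about zero. The constant must be zero.

**Step 3: The Mixing Distribution.** The characteristic function of $(w_1,w_2,w_3)$ at $(s_1,s_2/2+s,s_2/2-s)$ is
$$
\int e^{-s^2\sigma^2}\,e^{\mathrm i(s_1\mu+s_2\lambda)-\sigma^2(s_1^2/2+s_2^2/4)}\,dG.
$$
Uniqueness of Laplace transforms in $s^2$ determines $\int_{\{\sigma\in A\}}e^{\mathrm i(s_1\mu+s_2\lambda)}dG$ for every Borel set $A$. Uniqueness of Fourier transforms then determines $G$. ∎

### A.2 Proof of Theorem 2.1

Let $P_\vartheta$ be the distribution of $D_i$ given $\vartheta$, and let $q(D_i,\vartheta)$ be the distribution of $Z_i$ given $(D_i,\vartheta)$.

**Step 1: $P_\vartheta$ Determines $q$.** Suppose $P_\vartheta=P_{\tilde\vartheta}$. Let $G$ be the distribution of $\chi$ given $(x_{-1},y_0)$ under $\vartheta$. By (ii), on the event that $y_1,\dots,y_T$ are positive, $f_T(y;\rho,b,G)$ is the product of the conditional densities of the $y_t$ given the observed past. It is therefore almost surely the same under both parameters.

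This density is positive, and the null sets of the regressor transitions do not depend on the outcomes. The equality thus holds for Lebesgue-almost every $y\in(0,\infty)^T$ at almost every $(x,y_0)$. Lemma A.1 and (iii) give $\theta=\tilde\theta$, and then $G=\tilde G$ almost surely. The regressor transitions cancel in Bayes' formula for $\chi$, so $q(\cdot,\vartheta)=q(\cdot,\tilde\vartheta)$ holds $P_\vartheta$-almost everywhere.

**Step 2: Convergence of the Predictive Distribution.** Using independent randomization, draw $\tilde\vartheta$ from the posterior given $D_2,D_3,\dots$ The strong law gives $P_{\tilde\vartheta}=P_\vartheta$ almost surely. Given $(\vartheta,\tilde\vartheta)$ we have $D_1\sim P_\vartheta$, so $q(D_1,\vartheta)=q(D_1,\tilde\vartheta)$ almost surely. These two variables are also independent given $D_{1:\infty}$. Hence $q(D_1,\vartheta)$ is almost surely a function of $D_{1:\infty}$.

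Let $\bar q_n(d)$ be the Bayes predictive distribution, given $D_{1:n}$, for an additional unit with history $d$. Apply martingale convergence to the densities with respect to the sum of Lebesgue measure and a point mass at zero. By exchangeability,
$$
e_n:=\mathbb E\|q(D_{n+1},\vartheta)-\bar q_n(D_{n+1})\|\to0.
$$

**Step 3: Coverage.** Let $F_N=N^{-1}\sum_iq(D_i,\vartheta)(\mathcal C_i)$. The $Z_i$ are independent given $(\vartheta,D)$. Hoeffding's inequality and the Borel–Cantelli lemma give $I_N-F_N\to0$ almost surely.

Fix $n$ and put $W_N=N^{-1}\sum_{n<i\le N}\|q(D_i,\vartheta)-\bar q_n(D_i)\|$. Since $\bar q_n(D_i)(\mathcal C_i)$ is a function of $D$,
$$
|F_N-\mathbb E[F_N\mid D]|\le W_N+\mathbb E[W_N\mid D]+n/N.
$$
The strong law conditional on $(\vartheta,D_{1:n})$ gives $W_N\to W$ almost surely, with $\mathbb EW=e_n$. For a bounded sequence this implies $\mathbb E[W_N\mid D_{1:N}]\to\mathbb E[W\mid D_{1:\infty}]$ almost surely (Blackwell and Dubins, 1962, Theorem 2). As $\mathbb E[F_N\mid D]=\mathbb E[I_N\mid D]$, we conclude that $\mathbb E\limsup_N|\Delta_N|\le2e_n$. Let $n\to\infty$. ∎

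### A.3 Proof of Proposition 2.2

We construct two populations, labeled 0 and 1, with the same distribution of $D_i$. Let $s\in(0,1)$ and $m>0$.

For $T=1$, take $\rho=0$ and $y_0^*=-1$. Population 0 has $(\lambda,\sigma)=(m,1)$. Population 1 has $\lambda\sim N(m,1-s^2)$ and $\sigma=s$.

For $T=2$, take $\rho=1/2$, so that $y_0^*=2(\mu-\lambda)$. Population 0 has $\chi=(m,2m,1)$. For population 1, start a planar Brownian motion $W$ at $(m,2m)$. Let $\varsigma$ be the minimum of $1-s^2$ and the first time its coordinates are equal. Set $(\mu,\lambda)=W_\varsigma$ and $\sigma^2=1-\varsigma$. In both populations $y_0=0$. By the strong Markov property, $(w_1,w_2)\sim N((m,2m),I)$ in both.

Give population 1 prior probability $\omega=(1-\alpha)/2$. The posterior equals the prior. Fix $\varepsilon<\omega/2$ with $\varepsilon(1+4/\omega^2)<\alpha$. Choose $s$ small and then $m$ large, so that:

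- $\mathbb P\{Z_i=0\}<\varepsilon$ in both populations.
- In population 1, $\mathbb P\{Z_i\notin J(D_i)\}<\varepsilon$ for an interval $J(D_i)$ of length $2\varepsilon$.

For the second property, center $J$ at the forecast obtained by iterating (1) without shocks and with $\lambda$ replaced by $y_T-\rho y_{T-1}$. As $m\to\infty$, the probability that $\sigma=s$ and that no outcome after period 0 is censored tends to one. On that event the forecast error is $s$ times a fixed Normal variable.

By the strong law, the cross-sectional averages of the corresponding conditional probabilities are eventually below $\varepsilon$. The average level is then exactly $2\omega$. The predictive density in population 0 is at most one, and $\mathcal C_i$ has length at most $1/\kappa$. Hence $2\omega\le\omega+\varepsilon+1/\kappa$, which gives $\kappa\le2/\omega$.

Outside $\mathcal C_i$, the predictive density in population 1 is at most $\kappa/\omega\le2/\omega^2$. Average noncoverage in that population is thus at most $\varepsilon+4\varepsilon/\omega^2<\alpha$. The convergence $I_N-F_N\to0$ from Section A.2 holds for any $T$ and completes the proof. ∎

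## B Proof of Theorem 3.1

The assumptions of the theorem are in force. In particular, $|\rho|\le B$, $|b_t|\le B^2$, and all mixing measures are supported on $1/B\le\sigma\le B$. Constants depend only on $(T,h,n_x,B)$ and on the constants named in each lemma. We always take $r\ge1$, so constant factors and powers of $r$ can be absorbed into $e^{Cr^2}$.

Call unit $i$ *remote* if $|\lambda_i|+|y_{i0}^*|>r$. Let $D_{-i}$ be $D$ with $Y_i$ removed; it still contains $y_{i0}$. Given $\zeta$, the initial observations are fixed and the paths $y^*_{i,1:T+h}$ are independent.

### B.1 From Observed Histories to Future Outcomes

The first lemma uses the standard method of extrapolating through polynomial approximation; compare Demanet and Townsend (2019).

**Lemma B.1.** *For $d,A,K\ge1$ there is $C$ such that every entire function $F$ on $\mathbb C^d$ with $|F(z)|\le Me^{A|z|^2}$ satisfies*
$$
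\sup_{|z|\le Kr}|F(z)|\le e^{Cr^2}\int_{(0,r]^d}|F|+Me^{-Kr^2}.
$$

*Proof.* We may assume $K\ge\sqrt d$. Expand a polynomial $P$ of total degree below $n$ in products of Legendre polynomials on $[0,1]^d$. There are at most $n^d$ terms, and each coefficient is at most $(2n)^d\int_{[0,1]^d}|P|$ in modulus. By Laplace's integral formula, each product is at most $(4K+3)^n$ in modulus on $|z|\le K$. With $Q=8^d(4K+3)$,
$$
\sup_{|z|\le K}|P(z)|\le Q^n\int_{[0,1]^d}|P|.
$$
Let $P$ be the Taylor polynomial of $F(r\,\cdot)$ of degree below $n$, and put $\Lambda=eQ$. Cauchy's estimate for $t\mapsto F(trz)$ on $|t|=\Lambda$ bounds the remainder on $|z|\le K$ by $2M\Lambda^{-n}e^{A\Lambda^2K^2r^2}$. Therefore
$$
\sup_{|z|\le Kr}|F(z)|\le Q^n\int_{(0,r]^d}|F|+4Me^{-n+A\Lambda^2K^2r^2}.
$$
Take $n=\lceil(A\Lambda^2K^2+K+2)r^2\rceil$. ∎

Since $\sigma\ge1/B$, the lemma applies to $f_n(\cdot;\rho,b,H)$ with $M=C\|H\|$, and to differences of such functions.

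**Lemma B.2.** *For each $K\ge1$ there is $C$ such that, for every finite signed measure $H$,*
$$
\int_{|y|\le Kr}|f_{T+h}(y;\rho,b,H)|\,dy\le e^{Cr^2}\int_{(0,r]^T}|f_T(y;\rho,b,H)|\,dy+Ce^{-r^2}\|H\|.
$$

*Proof.* Put $m=T-1$ and define the entire function
$$
\Phi(w_1,z,q)=\int\sigma^{-T}\exp\Big\{-\frac{(w_1-\mu)^2+m(z-\lambda)^2+q}{2\sigma^2}\Big\}dH.
$$
Since $m\ge2$, there is a real unit vector $e\in\mathbb R^m$ orthogonal to $\mathbf 1$. Then $\Phi(w_1,z,q)$ equals $(2\pi)^{T/2}f_T$ at the complex point whose $w$-coordinates are $(w_1,z\mathbf1+\sqrt q\,e)$.

Let $\nu=m+m^2/h$. A Gaussian integral gives
$$
\int_{\mathbb R}e^{-\{m(z+\mathrm iv-\lambda)^2+\nu v^2\}/(2\sigma^2)}dv=\frac{\sigma\sqrt{2\pi h}}{m}\,e^{-(m+h)(z-\lambda)^2/(2\sigma^2)}.
$$
For real $y\in\mathbb R^{T+h}$, let $z$ be the mean of $w_2,\dots,w_{T+h}$ and let $q$ be their sum of squared deviations from $z$. Then, for a constant $c_{T,h}$,
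$$
f_{T+h}(y)=c_{T,h}\int_{\mathbb R}\int_{\mathbb R^{h-1}}(\partial_q^h\Phi)(w_1,\,z+\mathrm iv,\,q+\nu v^2+|t|^2)\,dt\,dv.
$$
The powers of $\sigma$ match because the derivatives contribute $\sigma^{-2h}$ and the integrals contribute $\sigma^h$. The inner integral is omitted if $h=1$.

The integrand is bounded by $C\|H\|e^{-(v^2+|t|^2)/C}$. For a large constant $K_1$, the region $v^2+|t|^2>K_1^2r^2$ contributes at most $C\|H\|e^{-2r^2}$.

On the remaining region, with $|y|\le Kr$, apply Cauchy's estimate on a unit circle in $q$. It bounds the integrand by a constant times the supremum of $|f_T|$ over a complex ball of radius $Cr$. By Lemma B.1, this is at most $e^{Cr^2}\int_{(0,r]^T}|f_T|+C\|H\|e^{-2r^2}$. Integration over $(v,t,y)$ costs only a power of $r$. ∎

### B.2 The Influence of One Unit

The next lemma resembles the $\sqrt N$ bound on the total influence of a monotone Boolean function (O'Donnell, 2014, Chapter 2). The optimality of the posterior under logarithmic loss takes the place of monotonicity.

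**Lemma B.3.** *Let $U$ be a function of $\zeta$ with at most $M$ values. Put $p(u\mid D)=\mathbb P\{U=u\mid D\}$ and $\pi_{iu}=\mathbb P\{U=u\mid D_{-i},Y_i=0\}$. Then*
$$
\frac1N\sum_{i=1}^N\mathbb E\Big[\mathbb I\{Y_i\in[0,r]^T\}\sum_u|p(u\mid D)-\pi_{iu}|\Big]\le e^{Cr^2}(2+\ln M)^{1/2}N^{-1/4}.
$$

*Proof.* Let $\mathcal R=[0,r]^T$. Obtain $D^{(i)}$ from $D$ by replacing $Y_i$ with zero whenever $Y_i\in\mathcal R$. Given $\zeta$, the density of the distribution of $D^{(i)}$ relative to that of $D$ is
$$
R_i=\mathbb I\{Y_i\notin\mathcal R\}+\mathbb I\{Y_i=0\}\frac{\mathbb P\{Y_i\in\mathcal R\mid\zeta\}}{\mathbb P\{Y_i=0\mid\zeta\}}.
$$
Given $\zeta$, the $R_i$ are independent with mean one.

The event $\{Y_i\in\mathcal R\}$ equals $\{y^*_{i,1:T}-r\mathbf1\le0\}$. The likelihood ratio for this Gaussian shift has second moment at most $e^{Cr^2}$, whatever the mean of the path. The Cauchy–Schwarz inequality gives
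$$
\mathbb P\{Y_i\in\mathcal R\mid\zeta\}^2\le e^{Cr^2}\,\mathbb P\{Y_i=0\mid\zeta\}.
$$
Hence $\operatorname{Var}(R_i\mid\zeta)\le e^{Cr^2}$ for all units, including remote ones.

Let $\mathcal L(D)=-\ln p(U\mid D)$. Since $\mathbb P\{\mathcal L(D)>\ln M+t\}\le e^{-t}$, its $L^2$ norm is at most $2+\ln M$. Consequently,
$$
\sum_i\mathbb E[\mathcal L(D^{(i)})-\mathcal L(D)]=\mathbb E\Big[\mathcal L(D)\sum_i(R_i-1)\Big]\le e^{Cr^2}(2+\ln M)\sqrt N.
$$
Given $D$, the mean of $\mathcal L(D^{(i)})-\mathcal L(D)$ is the Kullback–Leibler divergence between $p(\cdot\mid D)$ and $p(\cdot\mid D^{(i)})$. By Pinsker's inequality it is at least $\frac12\|p(\cdot\mid D)-p(\cdot\mid D^{(i)})\|^2$. Another application of Cauchy–Schwarz gives the result. ∎

### B.3 The Common Parameters

Let $c_0=1/(40B^3)$ and $\gamma_0=1/(6n_x+10)$.

**Lemma B.4.** *Suppose that, with prior probability one, at most $c_0N$ units are remote. For every $K\ge1$ there is $C$ such that, for all $i$,*
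$$
\mathbb E\big|\theta-\mathbb E[\theta\mid D_{-i}]\big|\le e^{Cr^2}N^{-\gamma_0}+Ce^{-Kr^2}.
$$

**Step 1: A Quantitative Identification Bound.** Let $f=f_3(\cdot;\rho,b,G)$ and $\tilde f=f_3(\cdot;\tilde\rho,\tilde b,\tilde G)$. Assume that both probability measures give mass at least $1/2$ to $\{|\mu|,|\lambda|\le Br\}$. Put
$$
\delta=\tilde\rho-\rho,\qquad g=(\tilde b_3-\tilde b_2)-(b_3-b_2).
$$
We show that there are constants $K_0,C_2$, not depending on $K$, with the following property. If $f-\tilde f$ and its derivatives up to order two are bounded by $\varepsilon$ on $|y|\le K_0r$, then
$$
|\delta|+|g|\le e^{C_2r^2}\sqrt\varepsilon. \tag{4}
$$
The left side is bounded, so we may assume $\varepsilon\le1$.

Define $\ell=w_3-w_2$, $\partial_*=\partial_2+\rho\partial_3$, and
$$
v=\int\sigma^{-2}k_3\,dG,\qquad\psi=\int\sigma^{-4}(w_2-\lambda)^2k_3\,dG\ge0.
$$
Then $\tilde\ell=\ell-\delta(y_2-y_1)-g$ and $\tilde\partial_*=\partial_*+\delta\partial_3$. The mass condition gives $v,\tilde v\ge e^{-C(r^2+|y|^2)}$. Differentiating the kernel yields
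$$
(\partial_*-\partial_3)f=\ell v \tag{5}
$$
everywhere, and
$$
\partial_*\partial_3f=\psi,\qquad\partial_*^2f=\partial_3^2f=\psi-v\qquad\text{where }\ell=0. \tag{6}
$$

First consider the point with $y_1=y_2=0$ and $\ell=0$. There, (5) for the two densities gives $|g|\tilde v\le C\varepsilon+|\delta||\partial_3\tilde f|$. Splitting the integral for $\partial_3\tilde f$ at $|\tilde w_3-\lambda|=K_1r$, with $K_1$ large, shows that
$$
|\partial_3\tilde f|\le K_1r\tilde v+Ce^{-K_1^2r^2/(4B^2)}\le Cr\tilde v.
$$
Hence $|g|\le e^{C_1r^2}\varepsilon+C_1r|\delta|$, where $C_1$ does not depend on $K_0$. If $|\delta|\le e^{C_1r^2}\varepsilon$, then (4) follows.

Otherwise $|g/\delta|\le(1+C_1)r$. Consider the point with $y_1=0$, $y_2=-g/\delta$, and $\ell=0$. It also has $\tilde\ell=0$, and it lies in $|y|\le K_0r$ for a suitable $K_0$. Apply (6) to both densities and replace derivatives of $\tilde f$ by those of $f$:
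$$
\tilde\psi=\tilde\partial_*\partial_3\tilde f=\psi+\delta(\psi-v)+O(\varepsilon),
$$
$$
0=(\tilde\partial_*^2-\partial_3^2)\tilde f=2\delta\psi+\delta^2(\psi-v)+O(\varepsilon)=\delta(\psi+\tilde\psi)+O(\varepsilon).
$$
Since $\psi,\tilde\psi\ge0$, both $\delta\psi$ and $\delta\tilde\psi$ are $O(\varepsilon)$. Multiplying the first equation by $\delta$ gives $\delta^2v=O(\varepsilon)$. Together with the lower bound on $v$ and the bound on $|g/\delta|$, this proves (4).

**Step 2: Comparing Two Posterior Draws.** Because $\theta$ is bounded, it suffices to consider large $N$. Draw $\tilde\zeta$ from the posterior given $D_{-i}$, conditionally independently of $\zeta$. Then $(\tilde\zeta,D_{-i})$ and $(\zeta,D_{-i})$ have the same distribution.

Let $a=N^{-2\gamma_0}$. Partition the units into $J\le Ca^{-3n_x}$ groups within which $(x_0,x_1,x_2)$ has diameter at most $a$. Let $p_j$ be the share of group $j$, and choose one representative in each group. Let $f^{j}$ be the three-period density formed from $\theta$, the representative's regressors, and the empirical distribution of $\chi$ in the group.

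Divide $(0,r]^3$ into at most $(2r/a)^3$ cubes of side at most $a$. Estimate $p_jf^j$ by the histogram of $(y_1,y_2,y_3)$ in group $j$, omitting unit $i$ and normalizing by $N$. The kernel is uniformly Lipschitz in $y$ and $b$, so the $L^1$ biases sum to at most $Cr^3a+1/N$. By Cauchy–Schwarz, the expected $L^1$ sampling errors sum to at most $\{J(2r/a)^3/N\}^{1/2}\le Cr^3a$.

The histograms are functions of $D_{-i}$, so they estimate $p_j\tilde f^j$ equally well. Therefore
$$
V:=\sum_jp_j\int_{(0,r]^3}|f^j-\tilde f^j|\qquad\text{satisfies}\qquad\mathbb EV\le Cr^3a.
$$

**Step 3: Selecting a Group.** By Assumption (i), for any unit vector $e$, a share of at least $1/(8B^3)=5c_0$ of the units satisfy $|e'(x_2-x_1)|\ge(2B)^{-1/2}$. For large $N$, groups with total share at least $5c_0$ thus have representatives with
$$
|(\tilde\beta-\beta)'(x_2-x_1)|\ge|\tilde\beta-\beta|/(2\sqrt B).
$$
This holds trivially if $n_x=0$.

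Groups with a majority of remote units under $\zeta$ or under $\tilde\zeta$ have total share at most $4c_0$. After removing them, a share of at least $c_0$ remains. One remaining group must satisfy $\int_{(0,r]^3}|f^j-\tilde f^j|\le V/c_0$.

By Lemma B.1 and Cauchy's estimates, Step 1 applies to this group with $\varepsilon=e^{Cr^2}V+Ce^{-2(K+C_2)r^2}$. Hence $\mathbb E|\theta-\tilde\theta|\le e^{Cr^2}\sqrt a+Ce^{-Kr^2}$. Jensen's inequality completes the proof. ∎

### B.4 Proof of the Theorem

It suffices to treat large $N$. Let $1\le r\le\sqrt{\ln N}$. We repeatedly use the inequality
$$
\mathbb E\big|I_N-\mathbb E[I_N\mid\mathcal G]\big|\le2\,\mathbb E|I_N-W|\qquad\text{for every }\mathcal G\text{-measurable }W. \tag{7}
$$

**Step 1: Restricting the Prior.** Let $\mathcal E$ be the event that at most $c_0N$ units are remote. Markov's inequality gives $\Pi(\mathcal E^c)\le\tau(r)/c_0$. If $\tau(r)>c_0/2$, then $\mathbb E|\Delta_N|\le1\le2\tau(r)/c_0$.

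Otherwise, replacing $\Pi$ by $\Pi(\cdot\mid\mathcal E)$ at most doubles $\tau(r)$. Keep the functions $\mathcal C_i(\cdot)$ fixed and apply (7) with $W$ equal to the posterior mean of $I_N$ under the new prior. The original expected error is at most twice the new one plus $2\tau(r)/c_0$. We may therefore assume $\Pi(\mathcal E)=1$.

**Step 2: Revealing a Few Units.** Let $q_i=\mathbb P\{Z_i\in\mathcal C_i\mid\zeta,D\}$. Conditional independence gives $\mathbb E|I_N-N^{-1}\sum_iq_i|\le N^{-1/2}$.

For a unit that is not remote, round $(\theta,\chi_i)$ to a $1/N$-net of its bounded range. Let $\check q_i$ be the probability of the same set $\mathcal C_i$ given $Y_i$, computed from the rounded values. For a remote unit, set $\check q_i=0$.

Rounding changes the distribution of $(Y_i,Z_i)$ by at most $Cr/N$ in total variation, by Pinsker's inequality for the latent Gaussian paths. The expected distance between two conditional distributions is at most twice the distance between the joint distributions. Thus
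$$
\frac1N\sum_i\mathbb E|q_i-\check q_i|\le Cr/N+\tau(r).
$$

Let $k=\lceil N^{1/4}\rceil$. An average of the $\check q_i$ over $k$ independent uniform indices has expected absolute distance at most $k^{-1/2}$ from their overall average. Some fixed list of $k$ indices therefore has the same property.

Let $U$ record, for each index on this list, either the rounded parameters or the fact that the unit is remote. Then $U$ is a function of $\zeta$ with $M$ values, where $\ln M\le Ck\ln N$. The average over the list is a function of $(D,U)$. By (7),
$$
\mathbb E\big|I_N-\mathbb E[I_N\mid D,U]\big|\le CN^{-1/8}+2\tau(r). \tag{8}
$$

**Step 3: The Effect of $U$ on One Forecast.** Fix $i$ and put
$$
d_i=\mathbb E\big|\mathbb P\{Z_i\in\mathcal C_i\mid D,U\}-\mathbb P\{Z_i\in\mathcal C_i\mid D\}\big|.
$$
Let $\xi_i=\mathbb I\{Z_i\in\mathcal C_i\}-\mathbb P\{Z_i\in\mathcal C_i\mid D\}$ and $A_u=\mathbb I\{U=u\}-\pi_{iu}$. Note that $\sum_u|A_u|\le2$. With $b$ formed from the regressors of unit $i$, define
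$$
g_{n,u}(y)=\mathbb E[A_u\,k_n(y;\rho,b,\chi_i)\mid D_{-i}].
$$
The variable $\xi_i$ has mean zero given $D$, is bounded by one, and is a function of $(D_{-i},y^*_{i,1:T+h})$. Hence
$$
d_i=\mathbb E\sum_u\big|\mathbb E[\xi_iA_u\mid D]\big|\le\mathbb E\sum_u\big|\mathbb E[A_u\mid D_{-i},y^*_{i,1:T+h}]\big|=\mathbb E\sum_u\int|g_{T+h,u}|.
$$
For a large constant $K_2\ge\sqrt T$, the region $|y|>K_2r$ contributes at most
$$
2\,\mathbb P\{|y^*_{i,1:T+h}|>K_2r\}\le2\,\Pi\{i\text{ is remote}\}+Ce^{-r^2}.
$$

To treat the remaining region, let $\hat\theta_i=\mathbb E[\theta\mid D_{-i}]$, with corresponding values $\hat\rho,\hat b$. Define the signed measures $H_u(\cdot)=\mathbb E[A_u\mathbb I\{\chi_i\in\cdot\}\mid D_{-i}]$, which satisfy $\sum_u\|H_u\|\le2$.

For $|y|\le K_2r$ and every fixed $\chi$, the kernel is $Cr$-Lipschitz in $\theta$. For $n\in\{T,T+h\}$ it follows that
$$
\sum_u|g_{n,u}(y)-f_n(y;\hat\rho,\hat b,H_u)|\le Cr\,\mathbb E\big[|\theta-\hat\theta_i|\,\big|\,D_{-i}\big].
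$$
Use this bound with $n=T+h$, apply Lemma B.2 to each $H_u$, and use the bound again with $n=T$. The result is
$$
d_i\le e^{C_3r^2}\Big\{\mathbb E\sum_u\int_{(0,r]^T}|g_{T,u}|+\mathbb E|\theta-\hat\theta_i|\Big\}+Ce^{-r^2}+2\,\Pi\{i\text{ is remote}\}. \tag{9}
$$

**Step 4: Combining the Bounds.** There is no censoring on $(0,r]^T$. The first term in braces therefore equals
$$
\mathbb E\Big[\mathbb I\{Y_i\in(0,r]^T\}\sum_u|p(u\mid D)-\pi_{iu}|\Big].
$$
By Lemma B.3, its average over $i$ is at most $e^{Cr^2}N^{-1/8}\sqrt{\ln N}$. Bound the second term by Lemma B.4 with $K=C_3+1$.

We have $\mathbb E|\mathbb E[I_N\mid D,U]-\mathbb E[I_N\mid D]|\le N^{-1}\sum_id_i$ and $\gamma_0\le1/10$. Thus (8) and (9) give, for some $C_4\ge1$,
$$
\mathbb E|\Delta_N|\le e^{C_4r^2}N^{-\gamma_0}+Ce^{-r^2}+C\tau(r).
$$
Taking $r^2=\gamma_0(\ln N)/(2C_4)$ proves (3). ∎

## C Proofs for Section 3.2

### C.1 Proof of Theorem 3.2

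**The Prior.** Let $\varepsilon=\min\{\alpha,1-\alpha\}/4$, $\omega_0=\varepsilon/4$, and $s=6\sqrt{\ln N}$. Choose $L$ so that a $N(L/2,4/3)$ variable is negative with probability at most $\varepsilon/4$. The hyperparameter $\vartheta$ is uniform on $\{0,1\}$.

Independently, each unit is *ordinary* with probability $1-\omega$ and *hidden* otherwise. Ordinary units have $\lambda=y_0^*=L/2$. Hidden units depend on $\vartheta$:

- If $\vartheta=0$, then $\lambda=-s$ and $y_0^*=-2s$. The latent mean is $-2s$ in every period.
- If $\vartheta=1$, then $\lambda$ is uniform on $[s,2s]$ and $y_0^*=(2-3\cdot2^T)\lambda$. The latent mean in period $t$ is $(2-3\cdot2^{T-t})\lambda$. It is at most $-s$ for $t\le T$ and at least $s/2$ for $t>T$.

Property (i) holds for large $N$ with $A=36\cdot2^T$. The observation $y_{i0}$ reveals whether a unit is hidden. Let $n_H$ be the number of hidden units.

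**A Likely Event.** Deviations of the latent path from its mean have variance at most $4/3$. For large $N$, the probability that any deviation of a given unit reaches $s/2$ in absolute value is at most $N^{-3}$.

Let $\mathcal A$ be the event that all hidden units have $Y_i=0$ and at least $(1-\varepsilon)N$ units are ordinary with $y_{iT}>0$. A union bound and Hoeffding's inequality give $\mathbb P(\mathcal A^c)\le2N^{-2}$ for large $N$. On $\mathcal A$, the posterior odds of $\vartheta$ lie between $(1-N^{-3})^N$ and its reciprocal.

**The Forecast Sets.** An ordinary unit with $y_{iT}>0$ has a censored Normal predictive distribution, with latent mean at least $L/2$ and variance in $[1,4/3]$. On $\mathcal A$, the average predictive probability of zero is at most $\varepsilon+\varepsilon/4<1-\alpha$. The average level is therefore exactly $1-\alpha$.

Choose $\kappa_0>0$ such that every Normal distribution with variance in $[1,4/3]$ gives probability at least $1-\varepsilon$ to the set where its density is at least $\kappa_0$. At threshold $\kappa_0$ the average level is at least $(1-\varepsilon)^2>1-\alpha$. Hence $\kappa\ge\kappa_0$.

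For a hidden unit with $Y_i=0$, the predictive density on $(0,\infty)$ is at most $3/s$ for large $N$. Under $\vartheta=1$ this holds because the latent mean at $T+h$ has density at most $2/s$ and the conditioning event has probability at least $1-N^{-3}$. Under $\vartheta=0$ it follows from the Normal tail. Thus $\mathcal C_i=\{0\}$ for all hidden units on $\mathcal A$.

**The Coverage Error.** The predictive distributions of ordinary units do not depend on $\vartheta$. On $\mathcal A$, therefore,
$$
\mathbb E[I_N\mid D,\vartheta=0]-\mathbb E[I_N\mid D,\vartheta=1]\ge(1-4N^{-3})\,n_H/N.
$$
Let $\pi=\mathbb P\{\vartheta=1\mid D\}$. By Jensen's inequality, $\mathbb E[|\Delta_N|\mid D]$ is at least $2\pi(1-\pi)$ times this difference. For large $N$ it is thus at least $n_H/(3N)$ on $\mathcal A$. It follows that
$$
\mathbb E|\Delta_N|\ge(\omega-2N^{-2})/3\ge\omega/4.\qquad∎
$$

### C.2 Proof of Corollary 3.3

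Markov's inequality gives $\tau(r)\le Mr^{-p}$, so the upper bound follows from (3). For the lower bound, apply Theorem 3.2 with $\omega=(A\sqrt{\ln N})^{-p}$, which lies in $[1/N,\omega_0]$ for large $N$. The resulting prior has $p$th moment at most $L^p+1$ and therefore belongs to $\mathcal P_N$. ∎
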